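# The Degree of a Policy Improvement Rule Determines Its Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

The linearized update of Abbasi-Yadkori, Bartlett and Wright replaces the maximum in Bellman's equation by a mean plus a variance. We ask what this buys when the solution is known only to be linear in $d$ features, and answer the question for all improvement rules at once. If the one-step gain of a rule is a polynomial of degree $k\ge2$ in the advantages, matching the value of its fixed point takes between $d^{k-o(1)}$ and $\tilde O(d^{k+2})$ samples. If the gain is not a polynomial, no polynomial bound holds, even with two actions and known transitions. Consequently, the linearized rule is learnable exactly up to the step size at which its probabilities can turn negative.

## 1 Introduction

A Markov decision problem (MDP) with a large state space is usually solved by combining two ingredients: features that represent values, and a rule that turns values into a policy. The rule is typically chosen for stability or convenience. We show that it also decides whether the features can be used with polynomially many samples.

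We work with finite state and action spaces, rewards $r(x,a)$, next-state distributions $P_{(x,a)}$, a discount factor $\gamma$ and a known start distribution $c$. A policy $\pi$ is judged by $c^\top V_\pi$, where
$$V_\pi(x_0)=\mathbf E\sum_{t\ge0}\gamma^t r(x_t,a_t).$$

Linearized Policy Improvement (LPI), due to Abbasi-Yadkori et al. (2016), turns a base policy $\nu$ and advantages $\Delta=Q-\mathbf E_\nu Q$ into the policy $\nu(1+s\Delta)$. Its step size is $s=1/F$, where $F$ bounds $|\Delta|$. A function $Q$ is the action-value function of its own linearized policy when
$$Q(x,a)=r(x,a)+\gamma P_{(x,a)}V,\qquad V(x)=\mathbf E_\nu Q(x,\cdot)+s\,\mathbf{Var}_\nu Q(x,\cdot).\tag{1}$$
For $s=1$ this is their Equation (3), which they solve for $\nu$ given $V$. We fix $\nu$ instead. Suppose that (1) has a solution in the span of $d$ known features. Can a policy of that value be learned from few samples? Would a conservative or exponential update do as well?

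The closest results concern the greedy rule with linear $Q^*$. Weisz et al. (2021a) and Wang et al. (2021) prove exponential lower bounds using exponentially many actions. Weisz et al. (2022) need only polynomially many actions for a fixed horizon. They leave open the case of a constant number of actions and stochastic transitions. TensorPlan (Weisz et al., 2021b, 2022) handles linear $V^*$, or linear $Q^*$ with deterministic transitions, but it needs resets and is exponential in the number of actions. Foster et al. (2025) learn a linear KL-regularized $Q$-function, given resets and a finite horizon.

This paper makes three contributions. (1) For a gain of degree $k$, we give an algorithm that uses $\tilde O(d^{k+2})$ samples, ignoring other parameters. It uses only roll-outs from $c$ and assumes neither coverage nor Bellman completeness. (2) For every rule of degree at least $k$, we prove a lower bound of $d^{k-o(1)}$. This is the main technical result, and it makes polynomial gain necessary as well as sufficient. (3) We deduce that $s=1/F$ is a sharp statistical threshold for LPI.

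### 1.1 Notation

Let $H=1/(1-\gamma)$ and $[n]=\{1,\dots,n\}$. The action set $\mathcal A$ has at least two elements, and $\nu$ is a distribution on it with full support. We write $P^\pi$ for the transition matrix of $\pi$, and $v_{\pi,c}^\top=c^\top(I-\gamma P^\pi)^{-1}$. The symbol $\tilde O$ hides logarithmic factors.

## 2 Algorithm

The learner knows a class $\mathcal Q$ of functions in the span of $d$ features. Every $Q\in\mathcal Q$ satisfies $|Q|\le b$, and observed rewards, which may be random, also lie in $[-b,b]$. Put $\Delta^Q(x)=Q(x,\cdot)-\mathbf E_\nu Q(x,\cdot)$, and let $F$ bound these advantages over the whole class. We scale rewards so that $F=1$. All advantage vectors then belong to
$$\mathcal U=\{\Delta\in\mathbb R^{\mathcal A}:\ \mathbf E_\nu\Delta=0,\ \|\Delta\|_\infty\le1\}.$$

An *improvement rule* assigns to each $\Delta\in\mathcal U$ an action distribution $\pi_\Delta$ and a *gain* $g(\Delta)$, where $g$ is measurable and
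$$0\le g(\Delta)\le\mathbf E_{\pi_\Delta}\Delta .\tag{2}$$
Slack in the second inequality represents a regularization penalty. The *degree* of the rule is the degree of $g$ as a polynomial on $\mathcal U$, or $\infty$ if $g$ is not a polynomial.

LPI with $0<s\le1$ has $g=s\mathbf{Var}_\nu\Delta$, so its degree is two. A degree below two forces $g=0$, in which case $\nu$ itself solves the problem below. Every degree $k>2$ occurs: use LPI with step $(1+\Delta(a_0)^{k-2})/2$ for a fixed action $a_0$.

Define
$$\pi^Q(\cdot|x)=\pi_{\Delta^Q(x)},\qquad V^Q(x)=\mathbf E_\nu Q(x,\cdot)+g(\Delta^Q(x)).$$
Our only assumption on the MDP is *realizability*:
$$Q^\circ(x,a)=r(x,a)+\gamma P_{(x,a)}V^{Q^\circ}\quad\text{for some }Q^\circ\in\mathcal Q\text{ and all }x,a.\tag{3}$$
By (2), $V^{Q^\circ}$ is a consistent value estimate in the sense of Abbasi-Yadkori et al. (2016). A learner *succeeds* if it returns a policy $\pi$ with $c^\top V_\pi\ge c^\top V^{Q^\circ}-\epsilon$, where $0<\epsilon\le b$.

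A *roll-out* of $\pi^Q$ draws $t\ge0$ with probability $(1-\gamma)\gamma^t$, runs $\pi^Q$ from $c$, and reports the transition $(x,a,r,x')$ made at time $t$. Its expected length is $H$. Under this distribution, let
$$\mathcal E(Q,Q')=\mathbf E\left[\frac{Q'(x,a)-r-\gamma V^{Q'}(x')}{3b}\right].$$
The quantity in brackets lies in $[-1,1]$, and $\mathcal E(Q,Q^\circ)=0$ for every $Q$.

Suppose the degree is a finite $k\ge2$. Let $\Lambda\ge1$ be a Lipschitz constant of $Q\mapsto V^Q$ in the maximum norm. For LPI one may take $\Lambda=3$, because the partial derivatives are $\nu(a)(1+2s\Delta(a))$. Set
$$D=\binom{d+k}{k},\qquad \epsilon_0=\frac{\epsilon}{18bH},\qquad \alpha_0^2=\frac{\epsilon_0^2}{72D}.$$
Let $\mathcal N\subseteq\mathcal Q$ be a maximum-norm net of radius $b\alpha_0/\Lambda$ with at most $(1+2\Lambda/\alpha_0)^d$ elements. Finally, set
$$\Psi_0=1+(8b/\epsilon+2)(1+\ln|\mathcal N|),\qquad I=\lceil20\Psi_0/\alpha_0^2\rceil,\qquad \ell=2\ln(20I|\mathcal N|).$$
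The *level* of $Q$ is $\lfloor4c^\top V^Q/\epsilon\rfloor$. Figure 1 gives the algorithm.

> Set $S=\mathcal N$. Repeat at most $I$ times, while $S\neq\emptyset$:
>
> 1. Draw $Q$ uniformly from $S_{\rm top}$, the elements of $S$ of highest level.
> 2. Draw $U$ uniformly from $[0,1]$ and put $\alpha=\max(\sqrt U,\alpha_0)$.
> 3. From $\lceil\ell/\alpha^2\rceil$ roll-outs of $\pi^Q$, form the sample means $\widehat{\mathcal E}(Q,Q')$ for all $Q'\in S$.
> 4. If $\alpha=\alpha_0$ and $\widehat{\mathcal E}(Q,Q)\le2\epsilon_0$, return $\pi^Q$.
> 5. Delete from $S$ every $Q'$ with $|\widehat{\mathcal E}(Q,Q')|>2\alpha$.

Figure 1: Elimination at a random accuracy.

Optimistic elimination by average Bellman errors is due to Jiang et al. (2017), and lifting to tensor powers is used by Weisz et al. (2021b). Given the rank bound in Lemma 2, the arguments of Jiang et al. and Du et al. (2021) would lead to a cost quadratic in $D$. Randomizing the candidate and the accuracy makes it linear in $D$, which brings the exponent within two of the lower bound.

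### 2.1 Analysis

The first lemma is a form of the performance difference identity.

**Lemma 1** (Kakade and Langford, 2002). *For $\pi=\pi^Q$, we have $c^\top V_\pi\ge c^\top V^Q-3bH\,\mathcal E(Q,Q)$.*

*Proof.* We have $c^\top V^Q=v_{\pi,c}^\top(V^Q-\gamma P^\pi V^Q)$. By (2), $V^Q(x)\le\mathbf E_{\pi(\cdot|x)}Q(x,\cdot)$. Insert this bound in the first term, then add and subtract the reward. ∎

**Lemma 2.** *Let $S\subseteq\mathcal Q$ be finite, and suppose that more than half of its elements satisfy $\mathcal E(Q,Q)>\epsilon_0$. For independent uniform $Q,Q'\in S$,*
$$\mathbf E\,\mathcal E(Q,Q')^2\ge\epsilon_0^2/(4D).$$

*Proof.* For fixed $Q$, the function $\mathcal E(Q,Q')$ is a polynomial of degree at most $k$ in the $d$ coefficients of $Q'$. So the matrix $\mathcal E$ has rank at most $D$. Restrict it to the $j>|S|/2$ indices whose diagonal entry exceeds $\epsilon_0$. The trace is at most the sum of the singular values, hence at most $\sqrt D$ times the Frobenius norm. The squared entries therefore sum to at least $j^2\epsilon_0^2/D$. ∎

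**Theorem 3.** *For a rule of finite degree $k\ge2$, under (3), the algorithm succeeds with probability at least $4/5$. Its expected number of transitions is*
$$\tilde O\left(\binom{d+k}{k}\,d^2\left(\frac{bH}{\epsilon}\right)^3\right).$$

*Proof.* Call an iteration *accurate* if all its estimates have error at most $\alpha$. By Hoeffding's inequality, all iterations are accurate with probability at least $9/10$.

On this event, the net point $Q^\flat$ nearest to $Q^\circ$ is never deleted, since $|\mathcal E(Q,Q^\flat)|\le\alpha_0$ for every $Q$. Moreover, $c^\top V^{Q^\flat}\ge c^\top V^{Q^\circ}-\epsilon/4$. Every selected $Q$ therefore has $c^\top V^Q\ge c^\top V^{Q^\circ}-\epsilon/2$. If $\pi^Q$ is returned, then $\mathcal E(Q,Q)\le3\epsilon_0$, and Lemma 1 gives success.

To show that a policy is returned, let $n_j$ count the survivors at level $j$, and define
$$\Psi=1+\sum_j\sum_{i=1}^{n_j}\frac1i\le\Psi_0 .$$
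Reset $\Psi$ to zero permanently after a return or an inaccurate iteration. While $\Psi>0$, there are two cases.

- At least half of $S_{\rm top}$ has $\mathcal E(Q,Q)\le\epsilon_0$. With probability at least $\alpha_0^2/2$, such a $Q$ is drawn together with $\alpha=\alpha_0$. Then $\Psi$ is reset, so it drops by at least one.
- Otherwise, Lemma 2 applies to $S_{\rm top}$. Whether or not it is reset, $\Psi$ drops by at least the fraction of $Q'\in S_{\rm top}$ with $|\mathcal E(Q,Q')|>3\alpha$. For $|z|\le1$ we have $\Pr(3\alpha<|z|)\ge z^2/9-\alpha_0^2$. The expected drop is thus at least $\epsilon_0^2/(36D)-\alpha_0^2=\alpha_0^2$.

Hence $\Psi$ is still positive after $I$ iterations with probability at most $2\Psi_0/(\alpha_0^2I)\le1/10$. This proves the success probability.

Since $\mathbf E\alpha^{-2}=1+2\ln(1/\alpha_0)$, the expected cost is $\tilde O(I\ell H)$, which is the stated bound. ∎

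The converse holds for every rule, and in a much stronger access model. It is proved in Section 3.

**Theorem 4.** *Fix a rule of degree at least $k\ge2$, possibly infinite, and fix $\delta\in(0,1)$. For infinitely many $d$, there is a family of MDPs satisfying (3), with common $P$, $c$ and $\mathcal Q$, that has the following properties.*

1. *Rewards are $O(1)$, $H=(\log d)^{O(1)}$, $b=O(H)$ and $\epsilon=\Omega(H)$.*
2. *Suppose a learner knows $P$ and reads the exact rewards of at most $d^{k-\delta}$ adaptively chosen state-action pairs. On a uniformly random member of the family, it succeeds with probability $o(1)$.*

*The implied constants depend only on the rule, $k$ and $\delta$.*

A learner in this model can simulate roll-outs, so the lower bound applies to the setting of Theorem 3. For a rule of infinite degree it applies with every $k$, which excludes any bound polynomial in $d,H,b$ and $1/\epsilon$.

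For a rule of degree $k$, the exponent in Theorem 4 is exact. When $P$ is known, $r=Q^\circ-\gamma PV^{Q^\circ}$ is a known polynomial map of the coefficients of $Q^\circ$. It therefore lies in a known subspace of dimension at most $D$, and $D=O(d^k)$ suitably chosen rewards determine the MDP.

### 2.2 Choosing $s$

Abbasi-Yadkori et al. (2016) also consider steps larger than $1/F$, and fall back to a smaller step in states where a probability would be negative. When $F$ is the bound over $\mathcal Q$, no such repair keeps the fixed point learnable.

**Corollary 5.** *For $0<s\le1/F$, LPI is learnable from $\tilde O(d^4(bH/\epsilon)^3)$ transitions, regardless of the numbers of states and actions. For any fixed $s>1/F$, consider a rule whose gain is $s\mathbf{Var}_\nu\Delta$ whenever $\nu(1+s\Delta)\ge0$. No such rule has polynomial sample complexity.*

*Proof.* The first claim is Theorem 3. For the second, let $F=1$ and $s>1$. The gain equals $s\mathbf{Var}_\nu\Delta$ near the origin. If it were a polynomial, this would hold throughout $\mathcal U$.

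Choose an action of probability $w\le1/2$. Give it advantage $-1$, and give the other actions advantage $w/(1-w)$. Then
$$\mathbf{Var}_\nu\Delta=\frac{w}{1-w}=\max_a\Delta(a),$$
so the gain would violate (2). The degree is therefore infinite, and Theorem 4 applies. ∎

### 2.3 Comparison with Conservative and Exponential Updates

| Rule | $\pi_\Delta$ | Gain | Degree |
|---|---|---|---|
| LPI, $s\le1$ | $\nu(1+s\Delta)$ | $s\mathbf{Var}_\nu\Delta$ | 2 |
| LPI with $\chi^2$ penalty, $s\le1$ | $\nu(1+s\Delta)$ | $\frac s2\mathbf{Var}_\nu\Delta$ | 2 |
| Conservative, $0<\omega\le1$ | $(1-\omega)\nu+\omega\cdot$greedy | $\omega\max_a\Delta(a)$ | $\infty$ |
| Softmax with KL penalty | $\propto\nu e^{s\Delta}$ | $s^{-1}\ln\mathbf E_\nu e^{s\Delta}$ | $\infty$ |

To check the last two degrees, restrict the gain to a line through the origin. The conservative gain, which comes from the mixture of Kakade and Langford (2002), has a kink. The softmax gain is analytic on the whole line, strictly convex, and of linear growth. Neither is a polynomial near the origin.

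Thus the exponential update is intractable at every fixed $s>0$, while its linearization is tractable. This does not conflict with Foster et al. (2025). Their MDPs have a last stage, where rewards reveal action values, whereas our discounted instances do not. The case $\omega=1$ covers the discounted counterpart of the question of Weisz et al. (2022).

## 3 Hard Instances

We hide a vector $\theta\in\{\pm1\}^n$, where $k$ divides $n$. Each state carries an *account*: a known function of $\theta$ that the MDP owes to the agent. Paying it as a reward would reveal information. The MDP pays instead by offering choices, since a choice with advantages $\Delta$ adds $g(\Delta)$ to the value. The advantage of the chosen action is then added to the account.

The difficulty is to keep the account bounded and within a space of small dimension. We do so in rounds, whose rewards are informative only if the agent has nearly guessed $\theta$. Rounds of guessing appear in Weisz et al. (2022). Discarding a round's remaining value at random, rather than scaling it down, is a device of Wang et al. (2021).

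### 3.1 Two Lemmas

First, a gain of degree at least $k$ can pay a product of $k$ signs. The use of finite differences parallels the work of Leshno et al. (1993) on non-polynomial activation functions.

**Lemma 6.** *If $g$ has degree at least $k$, there are vectors $e_0,e$ with $e_0\pm e\in\mathcal U$, constants $\beta_0\in[0,1]$ and $\beta\in(0,1]$, and a random $\sigma\in\{\pm1\}^k$ such that*
$$\mathbf E\,g\Big(e_0+\frac ek\sum_{i=1}^k\sigma_iz_i\Big)=\beta_0+\beta\prod_{i=1}^kz_i\qquad\text{for all }z\in\{\pm1\}^k.$$

*Proof.* For uniform signs, let
$$\hat\beta=\mathbf E\Big[g\Big(e_0+\frac ek\sum_i\sigma_i\Big)\prod_i\sigma_i\Big].$$
This is $2^{-k}$ times the $k$th difference of $g$ along the segment from $e_0-e$ to $e_0+e$. If $\hat\beta\ne0$, give $\sigma$ the density $1+\operatorname{sgn}(\hat\beta)\prod_i\sigma_i$ with respect to the uniform law. Substituting $\sigma_iz_i$ for $\sigma_i$ proves the identity with $\beta=|\hat\beta|$.

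Suppose instead that all these differences vanish. Every mollification of $g$ in the relative interior of $\mathcal U$ then has vanishing $k$th directional derivatives. So $g$ agrees almost everywhere with a polynomial $\bar g$ of degree below $k$. Fix $\Delta\in\mathcal U$. For almost every $\Delta'\in\mathcal U$, the two functions agree at all the points $\Delta+j(\Delta'-\Delta)/k$ with $1\le j\le k$. The vanishing difference forces $g(\Delta)=\bar g(\Delta)$, which contradicts the degree assumption. ∎

Split the coordinates of $\theta$ into $k$ blocks of equal size. Given an integer $M$, call a function of $\theta$ *local* if it depends only on one block and at most $M$ further coordinates. Let $\mathcal P$ be the convex hull of the products of $k$ local $\pm1$-valued functions. This is a symmetric polytope. By independent randomized rounding, it contains every product of $k$ local $[-1,1]$-valued functions.

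For an array $T$ indexed by $[n]^m$, write
$$T[\theta]=n^{-m}\sum_{i\in[n]^m}T(i)\,\theta_{i_1}\cdots\theta_{i_m}.$$
Away from a bounded number of directions, such a polynomial equals a small multiple of an element of $\mathcal P$.

**Lemma 7.** *For $k\ge2$ and $\eta,\tau\in(0,1)$, there are integers $m,M,K$, independent of $n$, with the following property. For every $T\in[-1,1]^{[n]^m}$ and every local $\{0,1\}$-valued $f$, there are $p\in\mathcal P$ and a set $\mathcal V$ of at most $K$ sign vectors such that*
$$f(\theta)\,T[\theta]=\eta\,p(\theta)\qquad\text{whenever }|v^\top\theta|\le\tau n\text{ for all }v\in\mathcal V.\tag{4}$$

Appendix A contains the proof.

### 3.2 The Construction

**Parameters.** Since $g\ne0$, some $e_1\in\mathcal U$ has $g_1:=(g(e_1)+g(-e_1))/2>0$. Choose $\tau<1$ so that the binary entropy of $(1-\tau)/2$ is at most $\delta/(2k)$. Apply Lemma 7 with $\eta=\beta g_1/32$. For large $n$, set
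$$N=n^m,\qquad L=N+\lfloor g_1N/8\rfloor,\qquad\gamma=1-\frac1{2L},$$
$$R=g_1\sum_{t=0}^{N-1}\gamma^t,\qquad\Gamma=\sum_{t=N}^{L-1}\gamma^t.$$
Then $\gamma^L\ge1/2$, $R\ge g_1N/2$ and $g_1N/32\le\Gamma\le g_1N/8$. Consequently,
$$\frac{N\eta}{\beta\Gamma}\le1,\qquad\lambda:=\frac{2\Gamma}{\gamma^LR}\le1.\tag{5}$$

**States.** A round has steps $t=0,\dots,L-1$. It begins with a local $\{0,1\}$-valued function $f$ and the account $W_{-1}=Rf$. The first round has $f=0$.

At step $t$, the history determines a *price* $u_t$, which is a real function of $\theta$. The MDP then draws an *offer* $\Delta_t$, which is a $\mathcal U$-valued function of $\theta$. After action $a_t$, the account becomes
$$W_t=W_{t-1}+\gamma^t\big(\Delta_t(a_t)-u_t\big).\tag{6}$$
The state $x_t$ records $f$, the round's random draws through step $t$, and its actions before step $t$. It records functions, not their values at the hidden vector. All draws below have finite support, so the state space is finite, and $P$ does not depend on $\theta$.

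**Phase one: $t<N$.** Let $\chi_t(\theta)=\theta_{i_1}\cdots\theta_{i_m}$, where $i$ is the $t$th element of $[n]^m$. Draw a uniform sign $\varsigma_t$ and put
$$\Delta_t=\varsigma_tf\chi_t\,e_1,\qquad u_t=g_1f.$$
Because $g(0)=0$, we have $\mathbf E\,g(\Delta_t)=u_t$ for every $\theta$. The prices cancel the initial account, leaving
$$W_{N-1}(\theta)=Nf(\theta)\,T[\theta].$$
Here $T$ has the entries $\gamma^t\varsigma_te_1(a_t)\in[-1,1]$.

**Phase two: $N\le t<L$.** Fix $p$ and $\mathcal V$ as in Lemma 7 for this $f$ and $T$. By (5), the function $p'=N\eta p/(\beta\Gamma)$ belongs to $\mathcal P$. At each step, draw local $\pm1$-valued functions $z_1,\dots,z_k$ with $\mathbf E\prod_iz_i=p'$. Independently, draw $\sigma$ as in Lemma 6. Put
$$\Delta_t=e_0+\frac ek\sum_i\sigma_iz_i,\qquad u_t=\frac{W_{N-1}}\Gamma-1.$$
Then $\mathbf E\,g(\Delta_t)=\beta_0+\beta p'$. For every $\theta$ satisfying the condition in (4), we have $\beta p'=W_{N-1}/\Gamma$, and hence
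$$u_t-\mathbf E\,g(\Delta_t)=-(1+\beta_0).\tag{7}$$

**Restart.** Summing (6) over phase two gives, for every $\theta$,
$$W_{L-1}=\sum_{t=N}^{L-1}\gamma^t\big(1+\Delta_t(a_t)\big).$$
Since $|e_0(a)|+|e(a)|\le1$, each $\Delta_t(a)$ is a convex combination of local $\pm1$-valued functions. Thus $W_{L-1}=2\Gamma\,\mathbf Ef'$ for some random local $\{0,1\}$-valued function $f'$. The next round begins with $f'$ with probability $\lambda$, and with the zero function otherwise.

**Values and rewards.** Define
$$Q_\theta(x_t,a)=\big(\gamma^{-t}W_{t-1}-u_t+\Delta_t(a)\big)(\theta),\qquad r_\theta=Q_\theta-\gamma PV^{Q_\theta},$$
and let $\mathcal Q=\{Q_\theta:\theta\in\{\pm1\}^n\}$. The MDP with rewards $r_\theta$ satisfies (3) by definition.

### 3.3 Proof of Theorem 4

*Rewards.* The advantage vector of $Q_\theta$ at $x_t$ is $\Delta_t(\theta)\in\mathcal U$. Omitting the argument $\theta$, we have
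$$V^{Q_\theta}(x_t)=\gamma^{-t}W_{t-1}-u_t+g(\Delta_t),\qquad Q_\theta(x_t,a_t)=\gamma^{-t}W_t.$$
It follows that, for $1\le t<L$,
$$r_\theta(x_{t-1},a_{t-1})=\gamma\big(u_t-\mathbf E\,g(\Delta_t)\big).\tag{8}$$
A round that begins with $f$ has expected initial value $Rf$. The last reward of each round is therefore zero, because
$$\gamma\lambda R\,\mathbf Ef'=\gamma^{-(L-1)}W_{L-1}.$$

Let $\bar r$ equal $-\gamma(1+\beta_0)$ at steps $N-1,\dots,L-2$, and zero at the other steps. By (7) and (8), $r_\theta(x,a)=\bar r(x,a)$ unless $|v^\top\theta|>\tau n$ for one of at most $K$ vectors determined by $(x,a)$. The entropy bound on binomial tails gives, for uniform $\theta$ and every fixed pair,
$$\Pr\big(r_\theta(x,a)\ne\bar r(x,a)\big)\le\mu_n:=2K\,2^{-n(1-\delta/(2k))}.\tag{9}$$

*Sizes.* As a function of $\theta$, each $Q_\theta(x,a)$ is a combination of multilinear monomials that involve one block and at most $M+m$ further coordinates. Take their coefficients as the features of $(x,a)$. The number $d$ of these monomials satisfies
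$$2^{n/k}\le d\le k\,2^{n/k}(n+1)^{M+m}.$$
Therefore $H=2L=(\log d)^{O(1)}$ and $d^{k-\delta}\mu_n\to0$. Also $|u_t|\le1+32/g_1$. By (6) and (8), rewards are $O(1)$ and $|Q_\theta|=O(H)$.

*Failure of the learner.* The first round has $f=0$, so the target value $c^\top V^{Q_\theta}$ is zero. The reward $\bar r$ depends only on the step within the round. Under $\bar r$, all policies thus have the same value, and it is at most $-\Gamma$. Put $\epsilon=\Gamma/2=\Omega(H)$.

Fix the learner's random seed, and run it on $\bar r$ for at most $d^{k-\delta}$ queries. Its queries and its output $\bar\pi$ do not depend on $\theta$. By (9), the run on $r_\theta$ is identical except with probability $d^{k-\delta}\mu_n$.

Since $P$ is common to all instances, (9) also shows that the values of $\bar\pi$ under $r_\theta$ and $\bar r$ differ by $O(H\mu_n)$ in expected absolute value. Success requires a difference of at least $\Gamma/2$. By Markov's inequality, this has probability $O(\mu_n)$. The overall success probability is at most $(d^{k-\delta}+O(1))\mu_n=o(1)$. ∎

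## 4 Conclusions

Under linear realizability alone, the fixed point of an improvement rule has polynomial sample complexity exactly when the gain is a polynomial. The exponent of the dimension equals the degree when transitions are known and rewards can be read exactly. With roll-outs only, it exceeds the degree by at most two. LPI has the smallest nontrivial degree, and keeps it precisely up to $s=1/F$.

These results are statistical. The algorithm enumerates a net of size exponential in $d$, and we do not know whether LPI admits a polynomial-time learner. For non-polynomial gains, we have proved superpolynomial growth but have not determined its rate.

## A Proof of Lemma 7

We use the decomposition method of Frieze and Kannan (1999) and a sampling estimate of the kind proved by Alon et al. (2003). Both are derived here in the form we need.

For $m$-index arrays, let $\langle\cdot,\cdot\rangle$ denote the average of the entrywise product. Define
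$$\|Z\|_\square=\max\langle Z,y_1\otimes\cdots\otimes y_m\rangle,$$
where the maximum is over sign vectors. Put $\xi=\eta/3$. Choose $m$ with $2^k\tau^m\le\xi^2$, and then $q$ with $2m(1+1/\xi)/\sqrt q\le\xi$. Set $M=mq$ and $K=m\lceil\xi^{-2}\rceil$.

**Decomposition.** Start from $Z=T$. While $\|Z\|_\square>\xi$, subtract $\xi$ times a maximizing sign tensor. Each step reduces $\langle Z,Z\rangle$ by more than $\xi^2$, so there are at most $\xi^{-2}$ steps. We obtain
$$T[\theta]=\xi\sum_j\prod_{l=1}^m\frac{v_{jl}^\top\theta}{n}+Z[\theta],\qquad\|Z\|_\square\le\xi,\qquad\|Z\|_\infty\le1+1/\xi.$$
Let $\mathcal V$ consist of the vectors $v_{jl}$.

**The products.** The triangle wave
$$\psi(x)=\frac{8\tau}{\pi^2}\sum_{i\ge0}\frac{(-1)^i}{(2i+1)^2}\sin\frac{(2i+1)\pi x}{2\tau}$$
equals $x$ on $[-\tau,\tau]$, and its coefficients have absolute sum $\tau$. Under the condition in (4), we may therefore replace each factor $v_{jl}^\top\theta/n$ by $\psi(v_{jl}^\top\theta/n)$.

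Each product then becomes a series of terms $\cos(w^\top\theta+\phi)$, whose coefficients have absolute sum at most $\tau^m$. Split the argument of such a cosine over the $k$ blocks. The addition formulas express it as a sum of at most $2^k$ signed products, each with one $[-1,1]$-valued factor per block. Multiplying the factor for the block of $f$ by $f$ keeps that factor local.

Thus $f$ times the modified sum belongs to $(2^k\tau^m/\xi)\mathcal P\subseteq\xi\mathcal P$.

**The remainder.** For each of the $m$ indices, draw a list of $q$ independent uniform elements of $[n]$. Let $Z'$ be the resulting array on $[q]^m$. We claim that
$$\mathbf E\|Z'\|_\square\le\|Z\|_\square+\frac{2m\|Z\|_\infty}{\sqrt q}\le2\xi.\tag{10}$$

Sample the first index alone, obtaining $i_1,\dots,i_q$. For $y=(y_2,\dots,y_m)$, write $Z_i(y)=\langle Z(i,\cdot),y_2\otimes\cdots\otimes y_m\rangle$. Sampling changes the norm from $\max_y\frac1n\sum_i|Z_i(y)|$ to $\max_y\frac1q\sum_j|Z_{i_j}(y)|$.

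Let $\sigma_j$ be independent uniform signs. Symmetrization and contraction (Shalev-Shwartz and Ben-David, 2014, Lemmas 26.2 and 26.9) bound the expected increase by
$$2\,\mathbf E\max_y\frac1q\sum_j\sigma_j|Z_{i_j}(y)|\le2\,\mathbf E\max_y\frac1q\sum_j\sigma_jZ_{i_j}(y).$$
The last maximum is at most the average of $|\frac1q\sum_j\sigma_jZ(i_j,\cdot)|$ over the remaining indices. Its expectation is at most $\|Z\|_\infty/\sqrt q$. Treating the $m$ indices in turn proves (10).

Now let $Y(\theta)=\langle Z',\theta^{(1)}\otimes\cdots\otimes\theta^{(m)}\rangle$, where $\theta^{(l)}$ reads $\theta$ along the $l$th list. The function $Y$ depends on at most $M$ coordinates, satisfies $|Y|\le\|Z'\|_\square$, and has $\mathbf EY(\theta)=Z[\theta]$. Since $k\ge2$, we have $fY\in\|Z'\|_\square\,\mathcal P$. By convexity and (10), the function $f(\theta)Z[\theta]$ belongs to $2\xi\mathcal P$.

The two parts sum to an element of $3\xi\mathcal P=\eta\mathcal P$, which proves (4). ∎
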